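# When Do Optimal Paths Determine Their Values? A Smoothness Threshold for Maximum Margin Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner can be trained to predict cost-to-go by learning a cost map from demonstrated paths and then fitting a single scale factor. We ask when that one factor is enough. For planning in a two-dimensional continuum, the answer is governed by the smoothness of the true cost map, and the threshold is $3/2$ derivatives. Above it, small planning risk forces small value error, with no smoothness assumed of the learned map. With two derivatives, the worst value error at risk $\delta$ has order exactly $\sqrt\delta$, which gives a dimension-free value guarantee for the subgradient method. Below the threshold, the risk can tend to zero while the values stay wrong by more than ten percent after the best rescaling.

## 1 Introduction

Two ways of teaching a planner to predict values are compared in (Ratliff et al., 2007). Maximum margin structured regression (MMSR) trains on paths together with their costs. Regressed maximum margin planning (regressed MMP) trains on the paths alone, as in (Ratliff et al., 2006), and uses the costs only to fit an overall scale. Paths certainly cannot determine the scale. The second method presumes that they determine everything else, and that they do so stably, since training never drives the risk exactly to zero.

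We determine when this presumption is correct. Small planning risk guarantees accurate rescaled values, uniformly over true cost maps bounded in $C^\alpha$, if $\alpha>3/2$. It does not if $\alpha<3/2$. In the second case an arbitrarily faint texture in the terrain can channel the demonstrations into thin lanes. A learned map can then price each lane by its direction, which explains the paths almost perfectly while replacing Euclidean distance by another norm.

The closest earlier result is a theorem of (Weyl, 1921): two smooth, conformally equivalent metrics with the same geodesics are proportional. It has been developed with a view to inverse optimal control by (Jean et al., 2021). These statements concern exact agreement of all geodesics. Our positive results need only a small *average excess cost*, and are uniform over all bounded learned maps.

Quantitative guarantees in inverse reinforcement learning rely on other structure. The demonstrator is entropy regularized in (Schlaginhaufen & Kamgarpour, 2026). The error bound of (Kim et al., 2026) has a constant that depends on a finite decision process, and controls the distance to a set of feasible rewards. To our knowledge, neither the square root law nor the threshold was known.

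The proofs borrow several ideas. Section 3 follows the route to Korn's inequality through (Nečas, 1966). Section 4 gains half a derivative by averaging along trajectories, in the spirit of (Golse et al., 1988) and (Catellier & Gubinelli, 2016). For Newton's equation this approach is due to (Champagnat & Jabin, 2010), who treat forces with $3/4$ of a derivative and show that estimates of their kind need $1/2$. Section 5 combines Firsov's scattering inversion (Landau & Lifshitz, 1976, §18) with a contraction argument from anti-integrable dynamics (Aubry & Abramovici, 1990). That isotropic costs can imitate anisotropic norms is known (Braides et al., 2002). The difficulty here is to keep the demonstrations nearly optimal while doing so.

## 2 Planning risk and value error

We work on the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$ and lift paths to the plane when convenient. For points of $\mathbb T$, $q-p$ denotes the representative in $[-\frac12,\frac12)^2$. A *cost map* is a continuous function $c:\mathbb T\to[\frac12,2]$. A path $\gamma$ costs $\ell_c(\gamma)=\int_\gamma c\,ds$, and $d_c(p,q)$ is the least cost of a path from $p$ to $q$.

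For $1<\alpha\le2$ and $K>0$, let $\mathcal C_\alpha(K)$ consist of the smooth cost maps $c^*$ with
$$|\nabla c^*(x)|\le K,\qquad |\nabla c^*(x)-\nabla c^*(x')|\le K|x-x'|^{\alpha-1}.$$
An example consists of independent uniform points $p,q$, the $c^*$-shortest path $\gamma_{pq}$, which is almost surely unique, and its value $d_{c^*}(p,q)$.

**Definition 2.1: Risk and value error.** *For a learned cost map $c$, let $e_c(p,q)=\ell_c(\gamma_{pq})-d_c(p,q)$ and*
$$R(c)=\mathbb E\,e_c(p,q),\qquad V(c)=\min_\lambda\big(\mathbb E\,(\lambda d_c-d_{c^*})^2\big)^{1/2}.$$
*The worst value error at risk $\delta$ is*
$$\Omega_\alpha(\delta)=\sup\{V(c):\ c^*\in\mathcal C_\alpha(K),\ c\text{ a cost map},\ R(c)\le\delta\}.$$

Thus $V$ is the error of regressed MMP, and $R$ is the MMP risk at zero margin. A margin loss with values in $[0,\bar{\mathcal L}]$ gives a risk between $R$ and $R+\bar{\mathcal L}$. Our upper bounds therefore hold for every margin, and our lower bounds hold as the margin shrinks relative to the costs.

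The corresponding question for MMSR is immediate. Its loss $(d_{c^*}-d_c)_++(\ell_c(\gamma_{pq})-d_{c^*})_+$ is at least $|d_c-d_{c^*}|$, whatever the smoothness of $c^*$.

**Theorem 2.2: Smoothness threshold.** *Fix any $K>0$.*

*(a) $\Omega_2(\delta)=\Theta(\sqrt\delta)$ as $\delta\to0$.*

*(b) If $\alpha>3/2$, then $\Omega_\alpha(\delta)\to0$ as $\delta\to0$.*

*(c) If $\alpha<3/2$, then $\Omega_\alpha(\delta)\ge0.044$ for every $\delta>0$.*

The three parts are proved in Sections 3, 4 and 5. We do not settle the endpoint $\alpha=3/2$, and the proof of (b) gives no rate.

Constants $C$ may change from line to line and may depend on $\alpha$ and $K$. We use three elementary facts. Shortest paths have Euclidean length at most $4|q-p|<3$. Wherever the gradient exists, $|\nabla_xd_c(p,x)|\le c(x)$. Geodesics of $c^*$ have Euclidean curvature at most $|\nabla\log c^*|\le2K$. In particular, a demonstration from $p$ reaches a nearby point $x$ with a unit tangent $\tau$ satisfying
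$$\Big|\tau-\frac{x-p}{|x-p|}\Big|\le C|x-p|.\tag{1}$$

## 3 Smooth cost maps

If two cost maps share their shortest paths, then their distance functions from a common source have parallel gradients. The ratio of the maps is then constant along wavefronts, and two crossing families of wavefronts make it constant everywhere. This section makes that argument quantitative.

### 3.1 Crossing wavefronts

**Lemma 3.1: Parallel gradients fix the scale.** *Let $c_0$ be a $K$-Lipschitz cost map, let $\phi_p(x)$ and $\psi_p(x)$ be Lipschitz in $(p,x)$, and let $\rho$ be bounded and measurable. Suppose that for almost all nearby $p,x$ we have $\nabla\phi_p(x)=c_0(x)\tau$ with a unit vector $\tau$ satisfying (1). Then for every sufficiently small $r_0$, depending only on $K$,*
$$\min_\lambda\|\rho-\lambda\|_{L^2(\mathbb T)}^2\le C(r_0)\iint_{|x-p|\le r_0}|\nabla\psi_p-\rho\nabla\phi_p|^2\,dx\,dp .$$

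*Proof.* Call the double integral $D$. Fix $x_0$, put $r=r_0/100$, and let $B$ be the disc of radius $r$ about $x_0$. For $j=1,2$, choose $p_j$ within $r$ of $x_0-\frac{r_0}2e_j$ so that the hypothesis holds almost everywhere on $B$ and
$$\int_B|\nabla\psi_{p_j}-\rho\nabla\phi_{p_j}|^2\le C(r_0)D.$$

Let $\Phi=(\phi_{p_1},\phi_{p_2})$ and $\Psi=(\psi_{p_1},\psi_{p_2})$. By (1), $\|D\Phi/c_0(x_0)-I\|\le\frac12$ on $B$. Hence $\Phi$ is bi-Lipschitz, and its image contains the square $Q$ of half-side $c_0(x_0)r/4$ about $\Phi(x_0)$. This square contains $\Phi(B')$, where $B'$ is the disc of radius $r/10$ about $x_0$.

In the coordinates $\Phi$ we have $D\Psi=\rho I+E$, with $\|E\|_{L^2(Q)}^2\le C(r_0)D$. The rows of this matrix are gradients. So, as distributions,
$$\partial_2\rho=\partial_1E_{12}-\partial_2E_{11},\qquad \partial_1\rho=\partial_2E_{21}-\partial_1E_{22}.$$
The inequality of (Nečas, 1966) states that $\min_\lambda\|\rho-\lambda\|_{L^2(Q)}\le C\|\nabla\rho\|_{H^{-1}(Q)}$. Thus $\rho$ is within $C(r_0)\sqrt D$ of a constant in $L^2(B')$. Cover $\mathbb T$ by a fixed finite family of overlapping discs $B'$ and compare the constants on the overlaps. □

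### 3.2 The square root law

**Theorem 3.2: Risk controls the cost map.** *If $c^*\in\mathcal C_2(K)$, then every cost map $c$ satisfies*
$$\min_\lambda\|c-\lambda c^*\|_{L^2}+V(c)\le C\sqrt{R(c)}.$$

*Proof.* The metric $c^*|dx|$ has bounded Gaussian curvature, and its closed geodesics have Euclidean length at least $\min(1,\pi/K)$. Klingenberg's injectivity radius bound and Jacobi field comparison give an $s_0=s_0(K)>0$ such that, about any $p$, geodesic polar coordinates $(s,\theta)$ are valid for $s\le s_0$, with area element comparable to $s\,ds\,d\theta$.

Put $\phi_p=d_{c^*}(p,\cdot)$, $\psi_p=d_c(p,\cdot)$ and $\rho=c/c^*$. Along a ray with Euclidean unit tangent $\tau$ we have $\rho\nabla\phi_p=c\tau$. Since $|\nabla\psi_p|\le c\le2$,
$$|\nabla\psi_p-c\tau|^2\le2c\,(c-\nabla\psi_p\cdot\tau)\le4(c-\nabla\psi_p\cdot\tau).$$
For almost every ray, integration gives
$$\int_{\gamma_{pq}}|\nabla\psi_p-\rho\nabla\phi_p|^2\le4e_c(p,q).$$
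Integrate over $q$ with $s_0/2\le\phi_p(q)\le s_0$, and then over $p$. For $r_0\le s_0/4$, this bounds the double integral in Lemma 3.1 by $CR(c)$. Hence $\|\rho-\lambda\|_2^2\le CR(c)$, where $\lambda\in[\frac14,4]$ is the mean of $\rho$.

For the values, write
$$d_c-\lambda d_{c^*}=\int_{\gamma_{pq}}(c-\lambda c^*)\,ds-e_c .$$
The segment inequality (Cheeger & Colding, 1996, Theorem 2.11) gives $\mathbb E\int_{\gamma_{pq}}f\,ds\le C\int f$ for $f\ge0$, with a constant controlled by the diameter and a lower curvature bound. Apply it to $f=(c-\lambda c^*)^2$, and use Cauchy–Schwarz and $e_c^2\le6e_c$. This yields $\mathbb E(d_c-\lambda d_{c^*})^2\le CR(c)$. □

*Proof of Theorem 2.2(a).* Only the lower bound remains. Take $c^*=1$ and $c=1+s\cos2\pi x_1$, with $s$ small. For lifted endpoints $p,q$ in direction $\tau$, set
$$\Psi(x)=\int_0^{\tau\cdot(x-p)}c(x-t\tau)\,dt .$$
Within distance $3$ of $p$, its derivative along $\tau$ is $c$ and its normal derivative is $O(s)$. So $|\nabla\Psi|\le(1+Cs^2)c$, and no path between these lifts beats the segment by more than $Cs^2$. A different lift of $q$ can win only on an event of probability $O(s)$, and always $e_c\le Cs$. Therefore $R(c)\le Cs^2$ and $\mathbb Ee_c^2\le Cs^3$.

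Now $d_c=|q-p|+sZ-e_c$, where $Z$ is the integral of the cosine along the segment. We have $\mathbb E[Z\mid q-p]=0$ and $\mathbb EZ^2>0$. The angle in $L^2$ between $d_c$ and $|q-p|$ is thus of order $s$, and so is $V(c)$. □

### 3.3 A value guarantee for the subgradient method

Let $f$ be a continuous feature map from $\mathbb T$ into the unit ball of a Hilbert space, and put $c_w(x)=\langle w,f(x)\rangle$. Let $\mathcal W$ be the convex set of $w$ with $\|w\|\le B$ for which $c_w$ is a cost map. Given the demonstration $\gamma_t$, the subgradient method plans a shortest path $\hat\gamma_t$ under $c_{w_t}$ and updates
$$w_{t+1}=\mathcal P_{\mathcal W}\Big[w_t-\frac B{\sqrt n}\Big(\int_{\gamma_t}f-\int_{\hat\gamma_t}f\Big)\Big],$$
where $\mathcal P_{\mathcal W}$ is the projection onto $\mathcal W$.

**Corollary 3.3: Values from $n$ paths.** *Suppose $c^*=c_{w^*}\in\mathcal C_2(K)$ for some $w^*\in\mathcal W$. After $n$ independent examples, the average iterate satisfies $\mathbb E\,V(c_{\bar w})\le C\sqrt B\,n^{-1/4}$.*

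*Proof.* The losses $e_{c_w}$ are convex in $w$, vanish at $w^*$, and have subgradients of norm at most $6$. The regret bound of (Zinkevich, 2003) and convexity give $\mathbb ER(c_{\bar w})\le20B/\sqrt n$. Apply Theorem 3.2 and Jensen's inequality. □

## 4 Robustness to rough cost maps

Below two derivatives there is no curvature bound, and individual geodesics can fail to minimize on arbitrarily short intervals (Hartman & Wintner, 1951). We show that when $\alpha>3/2$, *most* short geodesics still minimize and are well represented among the demonstrations. Throughout this section $c^*\in\mathcal C_\alpha(K)$ and $\beta=\alpha-1>\frac12$. All constants are uniform in $c^*$.

### 4.1 Averaging along a random geodesic

Write points as $(t,y)$ and put $u=\log c^*$. A graph $\sigma(t)=(t,y(t))$ is a geodesic when
$$y''=(1+y'^2)(u_y-y'u_t).\tag{2}$$
Draw $(t_0,y(t_0),y'(t_0))$ from the uniform law $\mu$ on $[0,1)^2\times[-1,1]$. Choose $T=T(K)\le1$ so that $|y'|\le2$ on $[t_0,t_0+T]$.

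In the variables $(y,y')$, the vector field of (2) and its divergence are bounded. This has two consequences for $0\le s\le T$. Given $t_0$, the pair $(y,y')(t_0+s)$ has density at most $C$. Also, the law of $(\sigma,y')(t_0+s)$ on $\mathbb T\times\mathbb R$ is within $Cs$ of $\mu$ in total variation.

**Lemma 4.1: Averaged Lipschitz bound.** *For every $\varepsilon>0$ there is an $M$ such that, with probability at least $1-\varepsilon$,*
$$\Big|\int_{t_0}^t\big[u_y(s,y(s)+z)-u_y(s,y(s))\big]ds\Big|\le M|z|\quad\text{for all }z\in\mathbb R,\ t\in[t_0,t_0+T].\tag{3}$$

*Proof.* Condition on $t_0$ and translate it to $0$. Let $F$ be either $u_t$ or $u_y$. Take a smooth even mollifier $m$ supported in $[-1,1]$. For kernels, write $m_\nu(y)=\nu m(\nu y)$. Convolving in $y$, decompose $F=\sum_\nu F_\nu$ over $\nu=1,2,4,\dots$, where $F_1=F*m*m$ and, for $\nu\ge2$,
$$F_\nu=F*(m_\nu*m_\nu-m_{\nu/2}*m_{\nu/2})=G_\nu*\omega_\nu .$$
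Here $\omega=(m+m_{1/2})'$, $G_\nu=F*\zeta_\nu$, and $\zeta$ is the compactly supported primitive of $m-m_{1/2}$. Both $\omega$ and $\zeta$ are odd. In particular $|G_\nu|\le C\nu^{-\beta}$. Define
$$X_\nu(t,z)=\int_0^tF_\nu(s,y(s)+z)\,ds,\qquad M_a=\sup_{F,\nu,t,z}\nu^a\,\frac{|X_\nu|+\nu^{-1}|\partial_zX_\nu|}{1+\nu|z|}.$$

Call $a$ *admissible* if $\mathbb P(M_a>M)\to0$ as $M\to\infty$, uniformly in $c^*$ and $t_0$. Every $a\le\beta$ is admissible, by the bound on $G_\nu$. We claim that

> if $a\in(0,1)$ is admissible, then so is every $a'<\beta+a/2$.

The fixed point of this recursion is $2\beta>1$, so the claim yields an admissible $a>1$. Treating $\nu|z|\le1$ and $\nu|z|>1$ separately gives $|X_\nu(t,z)-X_\nu(t,0)|\le3M_a\nu^{1-a}|z|$. Summing over $\nu$ then proves (3).

To prove the claim, fix $M$ and let $\Gamma=\{M_a\le M\}$. Constants may now depend on $M$.

*Step 1: close geodesics have nearly constant relative slope.* Let $y,\tilde y\in\Gamma$ and $\Delta=\tilde y-y$. Suppose $|\Delta|\le r\le2$ on an interval $J$. Consider a subinterval on which $\Delta$ is monotone, so that $\int|\Delta'|\le2r$. On it,
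$$\int\big[F_\nu(t,\tilde y)-F_\nu(t,y)\big]dt=\big[X_\nu(t,\Delta)-X_\nu(t,0)\big]-\int\partial_zX_\nu(t,\Delta)\Delta'\,dt,$$
where the first term on the right is evaluated between the endpoints. For $\nu\le1/r$ this is $O(\nu^{1-a}r)$. For $\nu>1/r$, the two integrals on the left are separately $O(\nu^{-a})$, since both curves lie in $\Gamma$. The sum over $\nu$ is $O(r^a)$.

By (2), $\Delta''$ is $O(|\Delta'|)$ plus a combination of the differences $F(t,\tilde y)-F(t,y)$ with coefficients that are bounded and Lipschitz in $t$. Integration by parts shows that $\Delta'$ varies by $O(r^a)$ on every interval of monotonicity. If $\Delta'$ vanishes in $J$, then each point of $J$ is joined to a zero by such an interval. In all cases,
$$\operatorname{osc}_J\Delta'\le\theta:=Cr^a.\tag{4}$$

*Step 2: an orthogonality estimate.* Fix $\nu\ge2$, $z\in\mathbb R$, $j\in\{0,1,2\}$ and a closed interval $I\subset[0,T]$. Consider the operator from $L^2(I\times\mathbb R)$ to $L^2(\Gamma,\mathbb P)$ given by
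$$\mathcal TG(y)=\int_I\big(G*(\omega^{(j)})_\nu\big)(t,y(t)+z)\,dt.$$
The kernel of $\mathcal T\mathcal T^*$ is $\nu\int_IA(\nu\Delta)\,dt$, where $A$ is the autocorrelation of $\omega^{(j)}$. The function $A$ is supported in $[-4,4]$ and has integral zero. Put $r=4/\nu$, and let $J$ be a component of $\{t\in I:|\Delta|<r\}$. There are three cases.

- If $|\Delta'|\le2\theta$ somewhere on $J$, then (4) gives $|J|\le3\int_J\min(1,\theta/|\Delta'|)$.
- Suppose $|\Delta'|>2\theta$ on $J$, and $J$ contains no endpoint of $I$. Then $\Delta$ crosses $[-r,r]$ monotonically, so $\int_JA(\nu\Delta)\Delta'=0$. If $v$ is any value of $\Delta'$ on $J$, then
$$\Big|\int_JA(\nu\Delta)\Big|=\Big|\int_JA(\nu\Delta)(1-\Delta'/v)\Big|\le C\int_J\frac\theta{|\Delta'|}.$$
- If $|\Delta'|>2\theta$ on $J$, and $J$ contains an endpoint $t_*$ of $I$, then $|\Delta(t_*)|<r$ and $|J|\le\min(1,4r/|\Delta'(t_*)|)$.

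For fixed $y$ and any $\vartheta>0$, the density bound for $\tilde y$ gives
$$\mathbb E\big[\mathbf 1_{|\Delta(t)|<r}\min(1,\vartheta/|\Delta'(t)|)\big]\le Cr\vartheta\log(2+1/\vartheta).$$
Use this with $\vartheta=\theta$ and $\vartheta=4r$. Schur's test then gives $\|\mathcal T\|^2\le C\nu^{-a}\log\nu$. Only the values of $G_\nu$ in a strip of bounded height enter $\mathcal TG_\nu$, so
$$\mathbb E\big[\mathbf 1_\Gamma|\mathcal TG_\nu|^2\big]\le C|I|\,\nu^{-2\beta-a}\log\nu .$$

*Step 3: taking suprema.* The quantity $\mathcal TG_\nu$ is the increment of $\nu^{-j}\partial_z^jX_\nu(\cdot,z)$ over $I$. Each $[0,t]$ is a union of dyadic subintervals of $[0,T]$, at most one from each of the first $1+\log_2\nu$ generations, and a remainder of length at most $1/\nu$. The remainder contributes $O(\nu^{-\beta-1})$. By Cauchy–Schwarz,
$$\mathbb E\Big[\mathbf 1_\Gamma\sup_t|\nu^{-j}\partial_z^jX_\nu(t,z)|^2\Big]\le C\nu^{-2\beta-a}\log^3\nu .$$
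In the variable $x=\nu z$, apply the Sobolev inequality
$$\sup_x\frac{f(x)^2}{1+x^2}\le C\int\frac{f^2+f'^2}{1+x^2}\,dx$$
to $X_\nu$ and to $\nu^{-1}\partial_zX_\nu$. Multiply by $\nu^{2a'}$ and sum over $\nu$, the term $\nu=1$ being bounded. We obtain $\mathbb E[\mathbf 1_\Gamma M_{a'}^2]\le C$. Since $\mathbb P(\Gamma)$ can be made arbitrarily close to $1$, Markov's inequality shows that $a'$ is admissible. □

### 4.2 Most short geodesics are demonstrations

Let $t_1-t_0$ be independent of the initial data and uniform on $[h,2h]$. From now on $\sigma$ is the arc over $[t_0,t_1]$.

**Lemma 4.2: Risk controls random arcs.** *For every $\varepsilon>0$ there are $h\le\min(\varepsilon,T/2)$ and $C_\varepsilon$ such that every cost map $c$ satisfies*
$$\mathbb E\big[\ell_c(\sigma)-d_c(\sigma(t_0),\sigma(t_1))\big]\le\varepsilon h+C_\varepsilon R(c).$$

*Proof.* Call $\sigma$ *good* if (3) holds, with $M$ chosen for failure probability $\varepsilon/10$. Since $\ell_c(\sigma)\le9h$, the other arcs contribute at most $\varepsilon h$. It suffices to show that good arcs are unique shortest paths, and that their endpoints have bounded density on $\mathbb T\times\mathbb T$.

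Put $g(v)=\sqrt{1+v^2}$, and let $\mathcal A(y)=\int_{t_0}^{t_1}c^*(t,y)g(y')\,dt$ be the cost of a graph. Compare a good arc with a graph $y+\eta$ of slope at most $3$ in absolute value. Write $Z=(\eta(t_0),\eta(t_1))$. Suppressing $t$, the difference of the integrands is
$$\begin{aligned}&\big[c^*_y(y)g(y')\eta+c^*(y)g'(y')\eta'\big]+c^*(y)\big[g(y'+\eta')-g(y')-g'(y')\eta'\big]\\&\qquad+\big[c^*(y+\eta)-c^*(y)\big]\big[g(y'+\eta')-g(y')\big]+D(t,\eta),\end{aligned}$$
where $D(t,z)=g(y')\,[c^*(y+z)-c^*(y)-c^*_y(y)z]$.

By the Euler–Lagrange equation, the first term integrates to $\Pi\cdot Z$, where $\Pi=(-\pi(t_0),\pi(t_1))$ and $\pi=c^*g'(y')$. The second lies between $\kappa\eta'^2$ and $\eta'^2$ for an absolute constant $\kappa>0$. The third is $O(|\eta||\eta'|)$.

For the fourth, let $P(t,z)=\int_{t_0}^tD(s,z)\,ds$. We have
$$D_z=g(y')c^*(y)\,[u_y(y+z)-u_y(y)]+O(|z|),$$
and the factor $g(y')c^*(y)$ is Lipschitz in $t$. So (3) and integration by parts give $|P_z|\le C_M|z|$. Consequently
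$$\Big|\int D(t,\eta)\,dt\Big|=\Big|P(t_1,\eta(t_1))-\int P_z(t,\eta)\eta'\,dt\Big|\le C_M\Big(|Z|^2+\int|\eta||\eta'|\Big).$$
Also $\int|\eta||\eta'|\le|Z|^2+3h\int\eta'^2$. For small $h$ we conclude that
$$\frac\kappa2\int\eta'^2-C_M|Z|^2\le\mathcal A(y+\eta)-\mathcal A(y)-\Pi\cdot Z\le2\int\eta'^2+C_M|Z|^2.\tag{5}$$

If $h$ is small and $|Z|\le h/10$, the curvature bound forces every shortest path between the displaced endpoints to be a graph of slope at most $3$ in absolute value. Taking $Z=0$ in (5) shows that $\sigma$ is the unique shortest path between its endpoints.

Now fix $t_0,t_1$, and let $S(Y)$ be the $c^*$-distance between $(t_0,Y_1)$ and $(t_1,Y_2)$. Use the lower bound in (5) for a shortest path, and the upper bound for affine $\eta$. At the endpoint heights $Y$ of a good arc, this gives
$$|S(Y+Z)-S(Y)-\Pi\cdot Z|\le C_\varepsilon|Z|^2\qquad(|Z|\le h/10).$$
Suppose two good arcs have $|Y-\tilde Y|\le s\le h/20$. Comparing their expansions on the disc of radius $s$ about $Y$ gives $|\Pi-\tilde\Pi|\le C_\varepsilon s$. Their initial heights and slopes therefore differ by at most $C_\varepsilon s$.

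The initial data are uniform. So the probability that $\sigma$ is good and $Y$ lies in a given disc of diameter $s$ is at most $C_\varepsilon s^2$. Since $(t_0,t_1)$ also has bounded density, so do the endpoints on the good event. □

### 4.3 Convergence of the values

*Proof of Theorem 2.2(b).* Take true maps $c_k^*\in\mathcal C_\alpha(K)$ and learned maps $c_k$ whose risks tend to zero. It suffices to find a subsequence along which the value error tends to zero. Pass to one along which

- $c_k^*\to c_0$ uniformly, so that $d_{c_k^*}\to\phi:=d_{c_0}$;
- $c_k\to\bar c$ weak-$*$ in $L^\infty$, and $d_{c_k}$ converges uniformly to a metric $\psi$;
- $e_{c_k}\to0$ almost everywhere.

Write $\psi_p=\psi(p,\cdot)$ and $\phi_p=\phi(p,\cdot)$. Weak convergence gives $|\nabla\psi_p|\le\bar c$ almost everywhere. Fix a countable dense set $\mathcal D\subset\mathbb T$. For almost every $x$, define the seminorm
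$$N_x(\xi)=\sup_{p\in\mathcal D}|\nabla\psi_p(x)\cdot\xi|\le\bar c(x)|\xi|.$$

*Step 1: the limit metric is isotropic.* Fix $\varepsilon$, and let $\sigma_k$ be the random arcs of Lemma 4.2. Their curvatures are bounded, so a subsequence converges in law, in $C^1$, to a random arc $\sigma$. The density and total variation bounds of Section 4.1 pass to the limit.

Almost surely, every $\psi_p$ with $p\in\mathcal D$ is differentiable at $\sigma(t)$ for almost every $t$. Since $\psi(x,x')=\sup_{p\in\mathcal D}|\psi_p(x)-\psi_p(x')|$, it follows that $\psi(\sigma(t_0),\sigma(t_1))\le\int N_{\sigma}(\sigma')\,dt$. Therefore
$$\mathbb E\,\psi(\sigma(t_0),\sigma(t_1))\le\tfrac{3h}2\Big(\int N_x(1,v)\,d\mu(x,v)+Ch\Big),$$
while
$$\mathbb E\,\ell_{c_k}(\sigma_k)\ge\tfrac{3h}2\Big(\int c_k(x)g(v)\,d\mu(x,v)-Ch\Big).$$
Letting $k\to\infty$ in Lemma 4.2 gives $\int[\bar c(x)g(v)-N_x(1,v)]\,d\mu\le C\varepsilon$. The integrand is nonnegative and $\varepsilon$ is arbitrary, so it vanishes almost everywhere. Exchanging the coordinate axes covers the remaining directions. Thus $N_x=\bar c(x)|\cdot|$ for almost every $x$.

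*Step 2: the gradients are parallel.* Take $p\ne x$ outside the null sets above, with $\phi_p$ and $\psi_p$ differentiable at $x$. A subsequence of the demonstrations from $p$ to $x$ converges in $C^1$ to a curve whose final tangent $\tau$ satisfies (1) when $x$ is near $p$. Because $e_{c_k}(p,x)\to0$, every point $x'$ of this curve satisfies
$$\psi_p(x)-\psi_p(x')=\psi(x',x),\qquad\phi_p(x)-\phi_p(x')=\phi(x',x).$$
Let $x'\to x$. The second identity gives $\nabla\phi_p(x)\cdot\tau=c_0(x)$. The first gives $\nabla\psi_p(x)\cdot\tau\ge N_x(\tau)=\bar c(x)$. The gradient bounds then force $\nabla\phi_p=c_0\tau$ and $\nabla\psi_p=\bar c\tau$.

By Lemma 3.1, $\bar c/c_0$ is a constant $\lambda\in[\frac14,4]$. Hence $\psi=\lambda\phi$, and $d_{c_k}/\lambda-d_{c_k^*}\to0$ uniformly. □

## 5 Failure below the threshold

Below $3/2$ derivatives, the isotropy established in Section 4.3 fails. Let $N$ be any norm that is invariant under changing the sign of either coordinate and satisfies $|v|/2\le N(v)\le|v|$.

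**Theorem 5.1: Other norms explain the same paths.** *Let $1<\alpha<3/2$. There are smooth true maps $c_j^*\to1$ in $C^\alpha$, and learned cost maps $c_j$, such that $R(c_j)\to0$ and $d_{c_j}(p,q)\to N(q-p)$ in $L^2$.*

This implies Theorem 2.2(c). Take $N=\|\cdot\|_\infty$. Then $|q-p|=N(q-p)\sqrt{1+s^2}$, where $s$ is uniform on $[0,1]$ and independent of $N(q-p)$, and $\mathbb EN(q-p)^2=\frac18$. So
$$V(c_j)^2\to\frac18\Big[\frac43-\frac14\big(\sqrt2+\ln(1+\sqrt2)\big)^2\Big]>0.044^2 .$$
For comparison, the root mean square of the true values tends to $1/\sqrt6<0.41$.

### 5.1 A lattice of faint lenses

Fix $\varepsilon<1/4$ and a spacing $a$ with $1/a$ an integer. Place a disc of radius $r=\varepsilon a$, called a *lens*, at each point of $a\mathbb Z^2$. Choose $0<\kappa<1-2\alpha/3$ and an integer $m$ with $\kappa(m-1)>12$. Let $h\to0$ through values for which $r/(4h)$ is an integer, and put
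$$k=h^{-\kappa},\qquad\eta=k^{-(m-1)}.$$
Constants may now depend on $\varepsilon$, $a$ and $m$, but not on $h$.

On $[r/4,r/2]$, take the sawtooth of period $h$ that rises from $0$ with slope $8/a$ and returns to $0$ with slope $-k$. Extend it by zero to the positive axis, and then to an odd function. Let $\chi$ be its mollification by an even kernel supported in $[-\eta/2,\eta/2]$. Then $|\chi|\le Ch$ and $|\chi'|\le k$.

Call $b$ *active* if $|b|\in[r/4-\eta/2,\,r/2+\eta/2]$. Otherwise $\chi(b)=0$. A *slot* is either an interval of length $\eta$ centered at a corner of the sawtooth, or the remainder of a piece of slope $-k$. An interval of length $O(h)$ meets $O(1)$ slots. At an active point outside the slots, $\chi'=8/a$.

Describe an oriented line near a lens with center $z$ as $z+b\,n(\theta)+s\,\tau(\theta)$, $s\in\mathbb R$. Here $\tau(\theta)$ is its direction and $n(\theta)$ is the left normal.

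**Lemma 5.2: Prescribed deflection.** *There is a smooth $c^*$, equal to $1$ outside the lenses, for which a geodesic entering a lens on the line $(b,\theta)$ leaves on the line $(b,\theta-\chi(b))$. Moreover $c^*\to1$ in $C^\alpha$ as $h\to0$.*

*Proof.* Define $H(b^2)=\chi(b)/b$ and
$$U(s)=\frac1{2\pi}\int_0^\infty H(s+t)\,t^{-1/2}\,dt .$$
We have $|H|\le Ch$ and $|H'|\le Ck$. A half-integral of a bounded, compactly supported function is $\frac12$-Hölder. So $\|U\|_\infty\le Ch$ and $\|U\|_{C^{3/2}}\le Ck$, and interpolation gives
$$\|U\|_{C^\alpha}\le Ch^{1-2\alpha/3}k^{2\alpha/3}\to0 .$$
In the lens, set $c^*(x)=e^{U(s)}$, where $s$ solves $|x-z|^2=se^{-2U(s)}$. This change of variable is a diffeomorphism that tends to the identity in $C^\alpha$. The resulting map is smooth, equals $1$ near the rim, and tends to $1$ in $C^\alpha$.

By rotational symmetry, the angular momentum $b$ is conserved. Since $s=(c^*|x-z|)^2$, Clairaut's formula shows that a ray with $b>0$ through an isolated lens sweeps the polar angle
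$$\int_{b^2}^\infty\frac{b\,(1/s-2U'(s))}{\sqrt{s-b^2}}\,ds=\pi+bH(b^2)=\pi+\chi(b).$$
Here we used $\int_0^xt^{-1/2}(x-t)^{-1/2}dt=\pi$. The ray is thus turned toward the center by $\chi(b)$. The case $b\le0$ follows by symmetry. □

### 5.2 The demonstrations form lanes

Lift each demonstration so that it starts in $[0,1)^2$. Call a straight portion outside the lenses *confined* if it has $m$ active lens passes before it and $m$ after it, all at arclength more than $a$ from the ends of the demonstration.

**Lemma 5.3: Few thin lanes.** *There are $O(h^{-2})$ lines such that every confined portion of every demonstration is within $O(\eta)$ of one of them, in both position and direction.*

*Proof.* We first show that each of these active passes has $b$ in a slot. Otherwise $\chi'(b)=8/a$. Vary the incoming line with $\delta b=1$ and $\delta\theta=4/a$. The normal Jacobi field is $1+4s/a$ on the incoming line and $1-4s/a$ on the outgoing line. It vanishes at $s=-a/4$ and at $s=a/4$, and no other lens lies between these points. They are therefore conjugate points in the interior of a shortest path, which is impossible.

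Take the $m$ nearest active passes on each side of the portion. Let their centers be $z_1,\dots,z_{2m}$ and their parameters $b_1,\dots,b_{2m}$. Inactive passes do not change the line. Hence the line between passes $i$ and $i+1$ has direction
$$\theta_i=\arg(z_{i+1}-z_i)+\arcsin\frac{b_{i+1}-b_i}{|z_{i+1}-z_i|},\qquad\text{and}\quad\chi(b_i)=\theta_{i-1}-\theta_i.\tag{6}$$

The *code* of the portion lists the centers and the slots of the $b_i$. There are $O(1)$ choices of centers and $O(h^{-2})$ choices for the first two slots. These determine the first line to within $O(h)$. Every deflection is $O(h)$, so all later $b_i$ are also determined to within $O(h)$. This leaves $O(1)$ choices for each later slot, and so there are $O(h^{-2})$ codes.

For two portions with the same code, put $\delta_i=|b_i-\tilde b_i|\le1$. In a corner slot, $\delta_i\le\eta$. In any other slot, $|\chi(b_i)-\chi(\tilde b_i)|=k\delta_i$. The arcsine in (6) is $(2/a)$-Lipschitz in $b_{i+1}-b_i$. Thus, for $1<i<2m$,
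$$\delta_i\le\max\Big\{\eta,\ \frac8{ak}\max(\delta_{i-1},\delta_i,\delta_{i+1})\Big\}.$$
Iterating $m-1$ times from the two ends gives $\delta_m,\delta_{m+1}\le C\eta$. By (6), the two middle lines agree to within $O(\eta)$. Choose one line for each code that occurs. □

### 5.3 Pricing the lanes

We will charge $N(\tau)$ per unit length in a lane of direction $\tau$. The next lemma shows that a planner gains almost nothing by cutting across cheap lanes.

**Lemma 5.4: Thin lanes create no shortcuts.** *Let $L_1,\dots,L_n$ be lines with unit directions $\tau_i$, where $n\ge1$, and let $0<\eta<1$. Let $\gamma$ be a planar path of length at most $3$ and displacement $v$. Suppose that at each point $x$ of $\gamma$, either $c(x)\ge1$, or $c(x)\ge N(\tau_i)$ for some $i$ with $\operatorname{dist}(x,L_i)\le\eta$. Then*
$$\ell_c(\gamma)\ge N(v)-Cn^2\eta^{1/3},$$
*with an absolute constant $C$.*

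*Proof.* Choose $\xi$ with $\xi\cdot v=N(v)$ and $\xi\cdot v'\le N(v')$ for all $v'$. Then $|\xi|\le1$. Put $\vartheta=\eta^{1/3}$. Call a point *mixed* if it is within $2\vartheta^2$ of two lines that meet at an angle of at least $\vartheta$. The mixed points lie in at most $n^2$ closed parallelograms, each of diameter $O(\vartheta)$.

Consider a piece of $\gamma$ of length at most $\vartheta^2$ that starts at an unmixed point. All lines within $\eta$ of this piece have directions within $\vartheta$ of a common direction $\pm\tau$. Near the piece, their $\eta$-neighborhoods lie in strips parallel to $\tau$ of width $O(\vartheta^3)$.

Let $z$ be the coordinate along $\tau^\perp$. The strips are then described by $z\in E$, where $|E|\le Cn\vartheta^3$. When $z\in E$ we have $c\ge N(\tau)-\vartheta\ge|\xi\cdot\tau|-\vartheta$. Otherwise $c\ge1$. So, at unit speed,
$$c\ge\xi\cdot\gamma'-(\xi\cdot\tau^\perp)\mathbf 1_E(z)z'-\vartheta .$$
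Since $|\int\mathbf 1_E(z)z'|\le|E|$, the piece costs at least its increment of $\xi\cdot\gamma$ minus $Cn\vartheta^3$.

Traverse $\gamma$ in pieces of length $\vartheta^2$. Whenever a piece would start at a mixed point, skip to the last visit of $\gamma$ to a parallelogram containing that point, and then skip a further $\vartheta^2$, stopping if the path ends. A skip has nonnegative cost and displacement $O(\vartheta)$, and each parallelogram causes at most one skip. There are $O(\vartheta^{-2})$ ordinary pieces, so the total loss is $O(n\vartheta+n^2\vartheta)$. □

*Proof of Theorem 5.1.* Truncate the lines of Lemma 5.3 to the disc of radius $6$ about the origin, and project them to segments $S_i$ in $\mathbb T$ with directions $\tau_i$. Let $\eta'=O(\eta)$ be the tolerance in that lemma, and set
$$c(x)=\min\Big\{1,\ \min_i\Big[N(\tau_i)+\Big(\frac{\operatorname{dist}(x,S_i)}{\eta'}-1\Big)_+\Big]\Big\}.$$
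This is a cost map. A lifted shortest path comes near $n=O(h^{-2})$ translates of the segments, and $n^2\eta^{1/3}\to0$ by the choice of $m$. Apply Lemma 5.4 with width $2\eta'$. By the symmetry of $N$, the representative $q-p$ minimizes $N$ among all lifts. Hence, uniformly as $h\to0$,
$$d_c(p,q)\ge N(q-p)-o(1).\tag{7}$$

Since $c^*\to1$ in $C^1$, almost every demonstration converges in $C^1$ to the straight segment from $p$ to $q$. On a confined portion with direction $\tau$, we have $c\le N(\tau)+O(\eta)$. Elsewhere $c\le1$. Writing $W(p,q)$ for the length that is not confined, we obtain
$$\ell_c(\gamma_{pq})\le N(q-p)+W(p,q)+o(1).\tag{8}$$

It remains to bound $W$. The expected length of the limiting segment inside the lenses is at most their area fraction $\pi\varepsilon^2$.

For a direction $\theta$ of irrational slope, the linear flow on the torus is minimal. So there is a finite $L=L(\theta,\varepsilon,m)$, independent of $a$, such that every segment of length $aL$ in that direction fully crosses $m$ lenses with $r/4<|b|<r/2$. These passes persist for small $h$. Every straight portion outside the lenses that is farther than $a(L+2)$ from both ends is therefore confined. Consequently
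$$\limsup_{h\to0}\mathbb EW\le\pi\varepsilon^2+\mathbb E\min\{1,\,2a(L+2)\}.$$

The last term tends to zero with $a$, by dominated convergence. Let $h\to0$, then $a\to0$, then $\varepsilon\to0$, and take a diagonal sequence. Along it $c^*\to1$ in $C^\alpha$. By (7), (8) and $d_c\le\ell_c(\gamma_{pq})$, both $d_c$ and $\ell_c(\gamma_{pq})$ converge to $N(q-p)$ in $L^1$. Thus $R(c)\to0$, and boundedness gives convergence in $L^2$. □
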